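# On the Limit of Adam in Large Output Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with large output spaces is the application that Reddi, Kale and Kumar cite for the non-convergence of Adam, yet their counterexamples are one-dimensional. We ask what Adam learns when the output space is large, and how much worse than the optimum it is. For a softmax over $K$ classes with i.i.d. labels, we prove that the predicted distribution converges almost surely to a deterministic limit, while for $K\ge3$ all logits diverge at a common speed. With a negligible stabilizer $\epsilon$, and no dominant class, the limit obeys an equipartition law: all rare classes contribute essentially the same amount to the loss, however rare they are. In particular, Zipf's law is learned as a distribution with exponential tails, at an excess loss of order $K/\log K$. We also find the worst-case excess loss with its sharp constant. It is $(1+o(1))(K-3)\log N/(2N)$ for memory $N=1/(1-\beta_2)$, so memory much longer than $K\log K$ is necessary and sufficient. For constant $\epsilon>0$ we determine the exact worst case over all output spaces.

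## 1 Introduction

Adam (Kingma & Ba, 2015) divides each coordinate of an averaged gradient by the root of an exponential moving average of its squares. Reddi et al. (2018) showed that this can push the iterate in the wrong direction when large gradients are rare. Their example has since been extended to all parameter values (Heilman & Mohanty, 2026) and traced to the correlation between the gradient and its normalizer (Zhou et al., 2019). For a fixed problem, the error can be made small by taking $\beta_2$ close to one (Zhang et al., 2022). On strongly convex problems, under suitable conditions, Adam approaches a zero of its mean update field, with a bias of order $1-\beta_2$ (Dereich & Jentzen, 2024; Dereich et al., 2025).

A softmax layer contains one instance of the stochastic example of Reddi et al. for every rare class. Adam makes fast early progress on such classes (Kunstner et al., 2024), but it also shifts the mean output embedding (Stollenwerk & Stollenwerk, 2025). The closest work to ours is that of Kar (2026), who shows that adaptive methods underestimate rare tokens because the second moment decays between occurrences. Kar studies fixed points in the unigram model and shows that those of SGD and AMSGrad are unbiased. We take both the underestimation and its mechanism as known.

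In this paper we determine where the whole coupled system goes and what this costs. The answer cannot be found by making each logit stationary, because with three or more classes the mean update field has no zero. To our knowledge, the following results are new.

- We prove that the predictions of Adam converge almost surely from every starting point, and we characterize the limit. No boundedness assumption on the iterates is needed.
- We show that the limit has the form $q_i\asymp e^{-\lambda/p_i}$, where $p_i$ is the frequency of class $i$ and the constants do not depend on $K$. The loss is then $K\lambda+O(1)$. On power-law data it is polynomial in $K$, whereas uniform guessing has loss $\log K$.
- We compute the worst-case asymptotic average regret. For $\epsilon=0$ we obtain the leading constant, uniformly in $K$ and in the momentum. For $\epsilon>0$ we obtain the exact supremum over all $K$ and all label distributions.

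## 2 Preliminaries

**Notation.** Logarithms are natural, and operations on vectors are coordinatewise. We write $\mathrm{KL}(p\|q)=\sum_i p_i\log(p_i/q_i)$, and $p_{\max},p_{\min}$ for the extreme entries of $p$. Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$ and $\epsilon\ge0$. We put
$$\delta=1-\beta_2,\qquad N=1/\delta,\qquad \Lambda=\log(1/\beta_2),\qquad \gamma=\beta_1/\sqrt{\beta_2}.$$

**Optimization setup.** Let $p$ be a distribution on $K\ge2$ classes with positive entries, and let $Y_1,Y_2,\dots$ be i.i.d. with law $p$. A vector of logits $x\in\mathbb R^K$ predicts $q_i(x)=e^{x_i}/\sum_je^{x_j}$ and suffers the convex loss $f_t(x)=-\log q_{Y_t}(x)$. With $q_t=q(x_t)$, the gradient is $g_{t,i}=q_{t,i}-\mathbf 1\{Y_t=i\}$. The regret is $R_T=\sum_{t\le T}f_t(x_t)-\inf_x\sum_{t\le T}f_t(x)$.

We use Adam in the form studied by Reddi et al., without projection. From any $x_1$ and $m_0=v_0=0$,
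$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+\delta g_t^2,\qquad x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t+\epsilon}}.$$
The step sizes are deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\alpha_t\log t\to0$. This includes $\alpha_t=\alpha/\sqrt t$.

**Mean update of one logit.** Consider a class of frequency $r\in(0,1)$ whose prediction is frozen at $z\in[0,1]$. Let $y_0,y_1,\dots$ be i.i.d. Bernoulli$(r)$, where $y_s$ indicates an occurrence $s$ steps ago. Set
$$M=(1-\beta_1)\sum_{s\ge0}\beta_1^sy_s,\qquad W=\delta\sum_{s\ge0}\beta_2^sy_s.$$
The stationary first moment is $z-M$, and the stationary second moment is
$$V=(1-z)^2W+z^2(1-W)=z^2+(1-2z)W=(z-W)^2+W(1-W).\tag{1}$$
The mean speed at which the logit falls is therefore
$$h(r,z)=\mathbb E\,\frac{z-M}{\sqrt{V+\epsilon}}.$$
Up to sign and the placement of $\epsilon$, this is one coordinate of the Adam vector field of Dereich & Jentzen (2024).

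## 3 The Limit of Adam

Adding a constant to all logits leaves the prediction unchanged. The prediction is therefore at rest as soon as all logits fall at the same speed. Our first result shows that there is exactly one such prediction and that Adam finds it. All proofs are in the appendix.

**Theorem 1.** *There is a unique distribution $q^*$ with positive entries, and a unique number $c$, such that*
$$h(p_i,q_i^*)=c\qquad\text{for all }i.\tag{2}$$
*We have $c=0$ if $K=2$, and $0<c<1$ if $K\ge3$. Almost surely,*
$$q_t\to q^*,\qquad \frac{x_{t,i}}{\sum_{s<t}\alpha_s}\to-c\ \text{ for every }i,\qquad \frac{R_T}{T}\to\bar R(p):=\mathrm{KL}(p\|q^*).$$

The limit does not depend on the step sizes. The common speed $c$ has a large effect on it. For example, if $p$ is uniform then $q^*=p$ for all parameter values. Yet for $\epsilon=0$ and fixed $\beta_1,\beta_2$, the prediction that would make one of these logits stationary is only $e^{-\Omega(K\log K)}$ (Lemma 4).

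To see what (2) means, take $\epsilon=0$ and a rare class. After an occurrence, the stored squared gradient dominates $z^2$ for about $(2/\Lambda)\log(1/z)$ steps, and during most of them the logit hardly moves. After that it falls at unit speed until the next occurrence. Hence
$$h(r,z)\approx\exp\Big(-\frac2\Lambda\,r\log\frac1z\Big).$$
The quantity $r\log(1/z)$ is the contribution of the class to the expected loss. Equal speeds thus force equal contributions, as the next theorem makes precise.

**Theorem 2 (Equipartition).** *There is a constant $C$, depending only on $\beta_1$ and $\beta_2$, with the following property. Suppose that $p_{\max}\le1/3$ and $\epsilon\le p_{\min}^2/C$, and let $\lambda=\frac\Lambda2\log\frac1c$. Then $0<\lambda\le C$, and for every class $i$,*
$$C^{-1}e^{-\lambda/p_i}\le q_i^*\le\max\Big\{Ce^{-\lambda/p_i},\ \sqrt{\epsilon/p_i}\Big\}.$$
*In particular, if $\epsilon=0$ then*
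$$\Big|p_i\log\frac1{q_i^*}-\lambda\Big|\le p_i\log C\quad\text{for all }i,\qquad\Big|\sum_ip_i\log\frac1{q_i^*}-K\lambda\Big|\le\log C.$$

At the optimum, a class contributes $p_i\log(1/p_i)$, which vanishes with $p_i$. Under Adam, halving the frequency of a class roughly squares its predicted probability, so its contribution does not decrease. For power laws this has the following consequence.

**Corollary 1.** *Fix $\beta_1,\beta_2$ and $a\in(0,1]$. Let $p_i\propto i^{-a}$ for $i\le K$, and let $K\to\infty$.*

1. *If $\epsilon=0$, then $q_i^*=\Theta(e^{-b_Ki^a})$ uniformly in $i$, for some $b_K=\Theta(1)$. Moreover, $\bar R(p)=\Theta(K^a)$ for $a<1$, and $\bar R(p)=\Theta(K/\log K)$ for $a=1$.*
2. *If $\epsilon\le K^{-4}$, the total variation distance between $p$ and $q^*$ tends to $1$.*

In the first case, Adam started at $x_1=0$ begins with expected loss $\log K$ and ends with a loss polynomial in $K$. In both cases nearly all of the predicted mass goes to a bounded number of classes, whose true mass tends to zero.

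## 4 The Memory Required for $K$ Outputs

Reddi et al. argue that convergence requires long-term memory. We now determine how long the memory $N$ must be as a function of the number of classes.

**Theorem 3.** *Let $\epsilon=0$ and $K\ge4$. Then*
$$\frac{(K-3)\log N}{2N}\ \le\ \sup_{p:\ p_{\max}\le1/3}\bar R(p)\ \le\ (1+o(1))\,\frac{(K-3)\log N}{2N}.$$
*The lower bound holds for all $\beta_1<\sqrt{\beta_2}$. In the upper bound, $o(1)\to0$ as $N\to\infty$, uniformly in $K$ and $\beta_1$.*

Thus, for $\beta_2\ge1/2$, the worst-case regret tends to zero if and only if $N/(K\log K)\to\infty$. Momentum does not change even the leading constant. With $\beta_2=0.999$ and $K=10^4$, the lower bound exceeds $34$ nats, while uniform guessing has a loss of about $9.2$.

Some restriction on $p_{\max}$ is needed. For $K=2$ and $p=(r,1-r)$ we have $c=0$, and Lemma 4 gives $\bar R(p)\ge(\Lambda/2-o(1))\log(1/r)$ as $r\to0$.

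### 4.1 Extension: a constant stabilizer

The preceding results concern an $\epsilon$ that is small relative to the class frequencies. If $\epsilon>0$ is held fixed while the output space grows, the regret stays bounded and its supremum can be computed exactly. Define
$$\rho=(1-\beta_1)\sum_{s\ge0}\frac{\beta_1^s}{\sqrt{1+\delta\beta_2^s/\epsilon}}\in(0,1).$$

**Theorem 4.** *Fix $\beta_1,\beta_2$ and $\epsilon>0$. Then $q_i^*\ge\rho p_i$ for all $K$, $p$ and $i$. As $p_{\max}\to0$,*
$$q_i^*=(1+o(1))\Big(\rho\,p_i+\frac{1-\rho}{K}\Big)\tag{3}$$
*uniformly in $K$, $p$ and $i$. Consequently*
$$\sup_{K,\,p}\bar R(p)=\log(1/\rho).$$

For RMSprop ($\beta_1=0$) the supremum is $\frac12\log(1+\delta/\epsilon)$. For $\beta_1=0.9$, $\beta_2=0.999$ and $\sqrt\epsilon=10^{-8}$ it is about $15$ nats.

Equation (3) says that in this regime Adam performs label smoothing, and keeps only weight $\rho$ on the data. The distortion is opposite to that of Corollary 1. A negligible stabilizer concentrates the prediction on the most frequent classes, while a fixed one eventually flattens it.

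## 5 Discussion

In a softmax, Adam equalizes the speeds of the logits rather than setting them to zero. This determines its limit and gives the equipartition law. It also yields two sharp worst-case bounds, one in terms of the memory and one in terms of the stabilizer.

Our model has one label per step and no input features. The lower bounds therefore apply to any class of softmax regression problems that includes a constant feature. We do not claim the characterization of the limit for minibatches or deep networks.

All results take $t\to\infty$ first. A logit moves by $O(\alpha_t)$ per step, so very rare classes approach their limits slowly. We have not optimized the constant in Theorem 2, and Corollary 1 is asymptotic in $K$ for fixed $\beta_2$. Finite-time versions of these results remain open.

# Appendix

We use the notation
$$\mu_s=(1-\beta_1)\beta_1^s,\qquad w_s=\delta\beta_2^s,\qquad \phi=(V+\epsilon)^{-1/2},\qquad F=(z-M)\phi,\qquad u_t=\frac{m_t}{\sqrt{v_t+\epsilon}},$$
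together with $\ell=\log\frac1{1-r}$ and $\kappa=\kappa(r)=2\ell/\Lambda$. A superscript $s,0$ or $s,1$ means that $y_s$ has been overwritten by $0$ or $1$. For $0<z<1$, conditioning on $y_s$ gives
$$h(r,z)=\big(z-r\sigma(r,z)\big)\,\mathbb E\phi,\qquad\text{where }\ \sigma(r,z):=\frac{\mathbb E[M\phi]}{r\,\mathbb E\phi}=\sum_s\mu_s\frac{\mathbb E\phi^{s,1}}{\mathbb E\phi},\tag{4}$$
$$h(r,z)=(z-r)\,\mathbb E\phi+r(1-r)\sum_s\mu_s\,\mathbb E[\phi^{s,0}-\phi^{s,1}].\tag{5}$$
By Cauchy–Schwarz, as in Reddi et al. (2018),
$$|u_{t,i}|,\ |F|\ \le\ U:=\frac{1-\beta_1}{\sqrt{\delta(1-\gamma^2)}}.\tag{6}$$
Lemmas 2–5 concern only the frozen process. They are proved in Appendix F, independently of the theorems.

## A Proof of Theorem 1

**Existence and uniqueness.** By Lemma 2, each $h(p_i,\cdot)$ is continuous and strictly increasing, with a zero $z_i\in(0,1)$. For $K=2$, the symmetry in that lemma gives $z_1+z_2=1$, so (2) holds with $c=0$.

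Let $K\ge3$. We claim that $\sum_iz_i<1$. Otherwise the distribution $q_i=z_i/\sum_jz_j$ has $h(p_i,q_i)\le0$ for all $i$. By (4), this means
$$q_i\le p_i\,\sigma(p_i,q_i)\qquad\text{for all }i.$$
If every $q_i<1/2$, Lemma 3(a) gives $q_i<p_i$ for all $i$, which is impossible. So we may assume $q_1\ge1/2$.

Put $r=1-p_1$ and $z=1-q_1\le1/2$. For $i\ge2$ we have $p_i<r$ and $q_i<z$, because $K\ge3$. Lemma 3(a) then gives $q_i<p_i\sigma(r,z)$. Summing over $i\ge2$ yields $z<r\sigma(r,z)$, that is, $h(r,z)<0$. By symmetry $h(p_1,q_1)>0$, a contradiction. This proves the claim.

Now increase $c$ from $0$ to $\min_ih(p_i,1)$. The sum of the solutions of $h(p_i,\cdot)=c$ increases continuously from below $1$ to above $1$. Hence (2) has a solution with $c>0$. Uniqueness follows from strict monotonicity. Finally, some class has $q_i^*\le1/2$. For this class $V\ge z^2$, so $c\le1-\mathbb E[M\phi]<1$.

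**Averaging.** The next lemma is a form of the standard averaging step of stochastic approximation (see Benaïm, 1999). We prove it because it must hold up to the boundary of the simplex, including when $\epsilon=0$.

**Lemma 1.** *Let $b$ be a continuous map from the closed simplex to $\mathbb R^K$, and put $\Psi(q)=\sum_ib_i(q)h(p_i,q_i)$. For each $\eta>0$, almost surely, for all sufficiently large $n$ and all $n'\ge n$,*
$$\sum_{t=n}^{n'}\alpha_t\big(\Psi(q_t)-\langle b(q_t),u_t\rangle\big)\le\eta+2\eta\sum_{t=n}^{n'}\alpha_t.$$

*Proof.* Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$, and put $X_t=\langle b(q_t),u_t\rangle$. By (6), $|X_t|\le B$ for a constant $B>0$. We first find an integer $L$ such that, for all $t$ beyond a deterministic time,
$$\big|\mathbb E[X_t\mid\mathcal F_{t-L}]-\Psi(q_t)\big|\le\eta.\tag{7}$$

The vector $\bar q=q_{t-L+1}$ is $\mathcal F_{t-L}$-measurable. The softmax is $1$-Lipschitz in the maximum norm, so $\|q_j-\bar q\|_\infty\le\omega_t:=UL\alpha_{t-L}$ for $t-L<j\le t$.

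Fix a class $i$. Set $y_s=\mathbf 1\{Y_{t-s}=i\}$ for $s<L$, and use fresh Bernoulli$(p_i)$ variables for $s\ge L$. This sequence is i.i.d. and independent of $\mathcal F_{t-L}$. With $z=\bar q_i$,
$$|m_{t,i}-(z-M)|\le\omega_t+2\beta_1^L,\qquad |v_{t,i}-V|\le2\omega_t+\beta_2^L.$$

On the event $W(1-W)\ge\zeta$, equation (1) gives $V\ge\zeta$. The map $(m,v)\mapsto m/\sqrt{v+\epsilon}$ is Lipschitz on $[-1,1]\times[\zeta/2,1]$, so on this event $|u_{t,i}-F|$ is uniformly small once $L$, and then $t$, are large. Off this event, $|u_{t,i}-F|\le2U$. The event is independent of $\mathcal F_{t-L}$, and its probability tends to $1$ as $\zeta\to0$.

Choosing $\zeta$, then $L$, then $t$, we can therefore make $|\mathbb E[u_{t,i}\mid\mathcal F_{t-L}]-h(p_i,\bar q_i)|$ uniformly as small as we wish. Since $b$ and $\Psi$ are uniformly continuous and $\omega_t\to0$, this proves (7).

Let $\xi_t=\mathbb E[X_t\mid\mathcal F_{t-L}]-X_t$. Along each residue class modulo $L$, these are martingale differences with conditional range at most $2B$. Take $\tau=2\eta/(B^2\alpha_n)$. For $t\ge n$, Hoeffding's lemma gives
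$$\mathbb E[e^{\tau\alpha_t\xi_t}\mid\mathcal F_{t-L}]\le e^{\tau^2\alpha_t^2B^2/2}\le e^{\tau\eta\alpha_t}.$$
Consider the partial sums of $\alpha_t(\xi_t-\eta)$ over the times $t\ge n$ in one residue class. By the maximal inequality for nonnegative supermartingales, they ever exceed $\eta/L$ with probability at most $\exp(-2\eta^2/(LB^2\alpha_n))$. This is summable in $n$, because $\alpha_n\log n\to0$. The Borel–Cantelli lemma, a sum over the $L$ residue classes, and (7) complete the proof. ∎

**Convergence.** We use $D_t=\mathrm{KL}(q^*\|q_t)$, the classical Lyapunov function of replicator dynamics (Hofbauer & Sigmund, 1998). As a function of $x$, it has gradient $q(x)-q^*$ and Hessian at most the identity. Hence
$$D_{t+1}\le D_t-\alpha_t\langle q_t-q^*,u_t\rangle+\tfrac12KU^2\alpha_t^2,\qquad |D_{t+1}-D_t|\le2U\alpha_t.$$
Take $b(q)=q-q^*$. Since its entries sum to zero, (2) gives
$$\Psi(q)=\sum_i(q_i-q_i^*)\big(h(p_i,q_i)-h(p_i,q_i^*)\big).$$
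This function is continuous on the closed simplex and positive except at $q^*$.

Fix $\theta>0$, and choose $\eta\in(0,\theta]$ such that $\Psi(q)\ge4\eta$ whenever $\mathrm{KL}(q^*\|q)\ge\theta$. By Lemma 1, almost surely, for all large $n$ and all $n'\ge n$,
$$D_{n'+1}\le D_n+\eta-\sum_{t=n}^{n'}\alpha_t\big(\Psi(q_t)-3\eta\big).\tag{8}$$
Since $D_t\ge0$ and $\sum_t\alpha_t=\infty$, it follows that $D_t<\theta$ infinitely often. Every sufficiently late excursion into $\{D\ge\theta\}$ starts below $2\theta$, and by (8) it stays below $3\theta$. As $\theta$ was arbitrary, $q_t\to q^*$ almost surely.

Applying Lemma 1 with $b$ equal to plus and minus the $i$th basis vector gives $x_{t,i}/\sum_{s<t}\alpha_s\to-c$. Finally, the strong law of large numbers gives $T^{-1}\sum_{t\le T}f_t(x_t)\to\sum_ip_i\log(1/q_i^*)$. The average loss of the comparator is the empirical entropy, which tends to the entropy of $p$. Thus $R_T/T\to\mathrm{KL}(p\|q^*)$. ∎

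## B Proof of Theorem 2

All constants in this proof depend only on $\beta_1,\beta_2$. Let $C_0$ and $c_0$ be as in Lemmas 4 and 5, and require $C\ge\max\{2,2U/c_0\}$. Some class $j$ has $q_j^*\ge p_j$. By those lemmas,
$$c\ge h(p_j,p_j)\ge c_0-U\epsilon/p_j^2\ge c_0/2.$$
Since also $c<1$, we obtain $0<\lambda\le\frac\Lambda2\log(2/c_0)$.

Put $C_1=C_0+U$ and $r_0=c_0/(4C_1)$. Fix a class and write $r=p_i$, $z=q_i^*$. The claimed lower bound on $z$ is trivial when $z>1/2$.

*Case 1: $r\le r_0$.* Here $C_1r/c\le1/2$. Using $1/r-1\le1/\ell\le1/r$, we get
$$(c\pm C_1r)^{1/\kappa}=\exp\Big(-\frac\lambda\ell+\frac{\Lambda}{2\ell}\log\Big(1\pm\frac{C_1r}c\Big)\Big)=e^{-\lambda/r+O(1)}.\tag{9}$$
If $z\le1/2$, Lemma 4(a) gives $z^\kappa\ge c-C_1r$, and (9) proves the lower bound.

For the upper bound, suppose $z>\sqrt{\epsilon/r}$ and put $z'=\min\{z,1/2\}$. Since $\epsilon/r\le r/2<1/4$, we have $\epsilon/z'^2\le r$. Monotonicity and Lemma 4(a) give
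$$c\ge h(r,z')\ge z'^{\,\kappa}-C_1r.$$
As $z\le2z'$, equation (9) proves the upper bound.

*Case 2: $r>r_0$.* Now $e^{-\lambda/r}$ lies between a positive constant and $1$, so the upper bound holds for large $C$. If $z\le1/2$, Lemma 4(b) with $\theta=\frac12\min\{1,\kappa(r_0)\}$ gives $c_0/2\le2(2z/\sqrt\delta)^\theta$. This bounds $z$ below by a positive constant.

For $\epsilon=0$, the last two assertions follow by taking logarithms, multiplying by $p_i$, and summing. ∎

## C Proof of Corollary 1

We have $p_i=p_1i^{-a}$, where $p_1=\Theta(K^{a-1})$ for $a<1$ and $p_1=\Theta(1/\log K)$ for $a=1$. Also
$$1/p_{\min}=\sum_{j\le K}(K/j)^a\le K(1+\log K).$$
For $\epsilon\le K^{-4}$ and large $K$, Theorem 2 therefore applies, and $\sum_i\sqrt{\epsilon/p_i}\to0$.

Put $b_K=\lambda/p_1$. Summing the lower bounds of Theorem 2 over the first $k_0=\lceil2C\rceil$ classes gives $1\ge2e^{-b_Kk_0^a}$. Summing the upper bounds over all classes gives $1-o(1)\le C\sum_{i\ge1}e^{-b_Ki^a}$. Hence $b_K=\Theta(1)$.

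For $\epsilon=0$ the limiting loss is $Kp_1b_K+O(1)$, and the entropy of $p$ is at most $\log K$. This proves part 1.

For part 2, fix $k$. The first $k$ classes have true mass at most $kp_1\to0$. Their predicted mass is at least $1-C\sum_{i>k}e^{-b_Ki^a}-o(1)$. Let $K\to\infty$, and then $k\to\infty$. ∎

## D Proof of Theorem 3

**Lower bound.** Give frequency $\eta$ to each of $K-3$ classes, and frequency $r=(1-(K-3)\eta)/3$ to each of the other three. We let $\eta\to0$ with all other parameters fixed.

The three frequent classes have equal predictions, each below $1/3$. Hence $c\le h(r,1/3)$. At $z=1/3$ we have $V=1/9+W/3$, so $\phi\le3$ and $\phi^{s,0}-\phi^{s,1}\le9\delta/2$. Since $r(1-r)\le2/9$, equation (5) gives
$$c\le(K-3)\eta+\delta.$$

Let $z$ be the prediction for a rare class. By monotonicity and Lemma 4(a),
$$\min\{z,1/2\}^{\kappa(\eta)}\le\delta+O(\eta).$$
Since $\kappa(\eta)\sim2\eta/\Lambda\to0$ and $\delta<1$, the minimum equals $z$ for small $\eta$. It follows that
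$$\liminf_{\eta\to0}\ \eta\log\frac\eta z\ \ge\ \frac\Lambda2\log N\ \ge\ \frac{\log N}{2N}.$$
Each frequent class contributes at least $r\log(3r)$ to $\mathrm{KL}(p\|q^*)$, and this tends to $0$. Summing over classes proves the lower bound.

**Upper bound.** Every estimate below is uniform in $K$, $p$ and $\beta_1$. Some class has $q_j^*\ge p_j$, so Lemma 5 gives $c\ge\delta/48$ for large $N$. Write $r=p_i$ and $z=q_i^*$. We bound $r\log(r/z)$, and may assume $z<r$, since otherwise this term is nonpositive.

Suppose first that $r>\delta$. Put $d=\beta_2^{-1/2}-1$, which is at most $2\delta/3$ for large $N$. Since $c\ge0$, equation (4) and Lemma 3(b) give $z\ge r-d$. Therefore
$$r\log(r/z)\le\frac{rd}{r-d}\le2\delta.$$

Now suppose that $r\le\delta$. Apply Lemma 4(b) with $\theta=(1-1/\log N)\min\{1,2r/\Lambda\}$. Since $\kappa\ge2r/\Lambda$, it gives $\delta/48\le(2z/\sqrt\delta)^\theta\log N$. Using $r\le\delta$ and $\Lambda\sim\delta$,
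$$\begin{aligned}
r\log\frac rz&\le r\log\frac{2r}{\sqrt\delta}+\frac r\theta\log(48N\log N)\\
&\le\Big(\max\Big\{r,\frac\delta2\Big\}-\frac r2\Big)\log N+o(\delta\log N)\\
&\le\Big(\frac12+o(1)\Big)\delta\log N.
\end{aligned}$$

It remains to count the classes. If $K\delta<1/3$, those with $p_i>\delta$ carry mass greater than $2/3$, so there are at least three of them. If $K\delta\ge1/3$, then $K=(1+o(1))(K-3)$. In both cases at most $(1+o(1))(K-3)$ classes have $p_i\le\delta$. The other classes contribute at most $2K\delta\le8(K-3)\delta$ in total, which is of lower order. ∎

## E Proof of Theorem 4

By (2) and (4), with $\phi_i$ denoting $\phi$ at $(r,z)=(p_i,q_i^*)$,
$$q_i^*=p_i\,\sigma(p_i,q_i^*)+c/\mathbb E\phi_i.\tag{10}$$
Theorem 1 gives $c\ge0$, and Lemma 3(c) gives $\sigma\ge\rho$. Hence $q_i^*\ge\rho p_i$, and so $\bar R(p)\le\log(1/\rho)$.

To prove (3), note that $(1+\epsilon)^{-1/2}\le\phi\le\epsilon^{-1/2}$. Some class has $q_j^*\le p_j$, so $c\le p_{\max}/\sqrt\epsilon$. By (10), $q_i^*\le2p_{\max}\sqrt{1+1/\epsilon}$ for all $i$.

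By (1), $0\le V\le z^2+W$ and $|V^{s,1}-w_s|\le z^2+2z+W$, and we have $\mathbb EW=r$. Since $v\mapsto(v+\epsilon)^{-1/2}$ is Lipschitz on $[0,1]$, it follows that, uniformly in $i$ and $s$,
$$\mathbb E\phi_i=\epsilon^{-1/2}+O(p_{\max}),\qquad\mathbb E\phi_i^{s,1}=(\epsilon+w_s)^{-1/2}+O(p_{\max}).$$
Thus $\sigma(p_i,q_i^*)\to\rho$ uniformly, and (10) becomes $q_i^*=(1+o(1))(\rho p_i+c\sqrt\epsilon)$. Summing over $i$ gives $Kc\sqrt\epsilon\to1-\rho>0$, which proves (3).

For sharpness, take $K=n^2$. Spread mass $1-1/n$ evenly over $n$ classes, and mass $1/n$ evenly over the rest. By (3), $p_i/q_i^*\to1/\rho$ on the first group. On the second group $|\log(p_i/q_i^*)|=O(\log n)$, so its contribution tends to zero. Hence $\bar R(p)\to\log(1/\rho)$. ∎

## F Auxiliary Lemmas

**Lemma 2.** *The function $h(r,\cdot)$ is continuous and strictly increasing on $[0,1]$, with $h(r,0)<0<h(r,1)$. Moreover, $h(1-r,1-z)=-h(r,z)$.*

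*Proof.* Almost surely $0<W<1$, so $V>0$ by (1). Continuity follows from (6) and dominated convergence. For $0<z<1$,
$$\frac{\partial F}{\partial z}=\frac{(1-z)W(1-M)+zM(1-W)+\epsilon}{(V+\epsilon)^{3/2}}>0.$$
At the endpoints, $F=-M\phi$ and $F=(1-M)\phi$, which gives the signs. Replacing every $y_s$ by $1-y_s$, and $z$ by $1-z$, negates $F$. ∎

**Lemma 3.** *The function $\sigma$ of (4) has the following properties.*

*(a) If $0<z<1/2$, then $\sigma(r,z)<1$. If $r<r'$ and $0<z<z'\le1/2$, then $\sigma(r,z)<\sigma(r',z')$.*

*(b) If $0<z\le1/2$, then $r\sigma(r,z)\ge r-(\beta_2^{-1/2}-1)$.*

*(c) If $\epsilon>0$, then $\sigma\ge\rho$.*

*Proof.* (a) For $z<1/2$, put $\zeta=(z^2+\epsilon)/(1-2z)$, which increases with $z$. By (1), $\phi$ is a deterministic multiple of $\int_0^\infty t^{-1/2}e^{-t(\zeta+W)}dt$. Independence of the $y_s$ then gives
$$\sigma(r,z)=\int k_r\,d\nu_{r,z},\qquad k_r(t)=\sum_s\frac{\mu_s}{r+(1-r)e^{tw_s}},$$
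where $\nu_{r,z}$ is the probability measure on $(0,\infty)$ with density proportional to
$$t^{-1/2}e^{-t\zeta}\prod_s\big(1-r(1-e^{-tw_s})\big).$$
The function $k_r(t)$ is less than $1$, decreasing in $t$, and strictly increasing in $r$. In particular, $\sigma(r,z)<1$. At $z'=1/2$ the variable $\phi$ is constant, so $\sigma(r',1/2)=1$ and the comparison holds.

Let $z'<1/2$. The map $y\mapsto(1-r'y)/(1-ry)$ is decreasing on $[0,1]$, so $d\nu_{r',z'}/d\nu_{r,z}$ is decreasing in $t$. Two decreasing functions of one variable have nonnegative covariance. Hence
$$\int k_r\,d\nu_{r,z}\le\int k_r\,d\nu_{r',z'}<\int k_{r'}\,d\nu_{r',z'}.$$

(b) Here $\phi$ is nonincreasing in $W$, and $w_s\le w_0$. Exchanging $y_0$ and $y_s$ shows that $\mathbb E[y_s\phi]\ge\mathbb E[y_0\phi]$. Thus $\mathbb E[M\phi]\ge\mathbb E[y_0\phi]$.

Write $V=\delta(z-y_0)^2+\beta_2V'$, where $V'$ has the law of $V$ and is independent of $y_0$. Since $V+\epsilon\ge\beta_2(V'+\epsilon)$, we get $\mathbb E[(1-y_0)\phi]\le(1-r)\beta_2^{-1/2}\mathbb E\phi$. Therefore
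$$r\sigma\ge1-(1-r)\beta_2^{-1/2}\ge r-(\beta_2^{-1/2}-1).$$

(c) By (1), $V^{s,1}\le V+w_s$. Hence $\phi^{s,1}\ge\phi\,(1+w_s/\epsilon)^{-1/2}$. Substitute this in (4). ∎

The next proof conditions on the age of the last large gradient, a device also used by Kim (2026). We write $h_0$ and $F_0$ for $h$ and $F$ at $\epsilon=0$.

**Lemma 4.** *Let $0<z\le1/2$.*

*(a) We have $|h-h_0|\le U\epsilon/z^2$. There is a constant $C_0=C_0(\beta_1,\beta_2)$ such that*
$$z^\kappa-C_0r-U\epsilon/z^2\ \le\ h(r,z)\ \le\ z^\kappa+C_0r.$$

*(b) If $0<\theta\le1$ and $\theta<\kappa$, then $h(r,z)\le(2z/\sqrt\delta)^\theta/(1-\theta/\kappa)$.*

*Proof.* Let $A=\min\{s:y_s=1\}$, so that $\Pr(A=n)=r(1-r)^n\le r$. Define $A_z$ by $\beta_2^{A_z}=z^2$. Then $(1-r)^{A_z}=z^\kappa$, and hence
$$(1-r)z^\kappa\le\Pr(A\ge A_z)\le z^\kappa.\tag{11}$$
By (1) and the definitions of $M$ and $W$,
$$0\le M\le\gamma^A\beta_2^{A/2},\qquad\max\{z^2,\ \delta\beta_2^A/4\}\le V\le z^2+\beta_2^A.\tag{12}$$

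(a) Put $\chi=\beta_2^{|A-A_z|/2}\le1$. If $A\ge A_z$, then (12) gives
$$1\ge F_0\ge\frac{1-\chi}{\sqrt{1+\chi^2}}\ge1-2\chi.$$
If $A<A_z$, it gives $|F_0|\le2\delta^{-1/2}(\chi+\gamma^A)$. In both cases
$$\big|F_0-\mathbf 1\{A\ge A_z\}\big|\le e_A,\qquad\text{where }\ e_n:=2\delta^{-1/2}\big(\beta_2^{|n-A_z|/2}+\gamma^n\big).$$
Summing the geometric series,
$$\mathbb Ee_A\le r\sum_{n\ge0}e_n\le(C_0-1)r,\qquad C_0:=1+\frac2{\sqrt\delta}\Big(\frac2{1-\sqrt{\beta_2}}+\frac1{1-\gamma}\Big).$$
With (11), this gives $|h_0-z^\kappa|\le C_0r$.

For general $\epsilon$ we have $F=F_0\sqrt{V/(V+\epsilon)}$. Since $V\ge z^2$, it follows that $|F-F_0|\le U\epsilon/z^2$. This proves the first claim and the lower bound. The upper bound follows from $F\le\max\{F_0,0\}\le\mathbf 1\{A\ge A_z\}+e_A$.

(b) By (12),
$$F\le\min\big\{1,\ 2z\delta^{-1/2}e^{\Lambda A/2}\big\}\le(2z/\sqrt\delta)^\theta e^{\theta\Lambda A/2}.$$
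The variable $A$ has the law of the integer part of an exponential variable of rate $\ell$. Hence $\mathbb Ee^{\theta\Lambda A/2}\le(1-\theta/\kappa)^{-1}$. ∎

**Lemma 5.** *The number $c_0=\inf_{0<r\le1/3}h_0(r,r)$ is positive. If $\delta$ is below an absolute constant, then $c_0\ge\delta/48$.*

*Proof.* Take $z=r\le1/3$ and $\epsilon=0$. The function $\psi(v)=v^{-1/2}-(v+\delta/12)^{-1/2}$ is positive, decreasing and convex.

Every term of the sum in (5) is nonnegative. The indices with $\beta_2^s\ge1/4$ have total weight $\sum\mu_s\ge1/2$, because $\beta_1<\sqrt{\beta_2}$. For these indices $(1-2r)w_s\ge\delta/12$, and so
$$\phi^{s,0}-\phi^{s,1}\ge\psi(V^{s,0})\ge\psi(V).$$
Since $1-r\ge2/3$, we obtain $h_0(r,r)\ge\frac r3\,\mathbb E\psi(V)$.

We bound this in two ways. First, $\mathbb EV=r(1-r)\le r$. Jensen's inequality and the bound $1-(1+y)^{-1/2}\ge y/(2+2y)$ give
$$h_0(r,r)\ge\frac r3\psi(r)\ge\frac{\delta\sqrt r}{6(12r+\delta)}.\tag{13}$$
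Second, (12) shows that $V\le2r^2$ on the event $A\ge A_r$. By (11),
$$h_0(r,r)\ge\frac{(1-r)\,r^{\kappa(r)}}3\Big(\frac1{\sqrt2}-r\sqrt{\frac{12}\delta}\Big).\tag{14}$$

For fixed $\delta$, the right side of (14) tends to $1/(3\sqrt2)$ as $r\to0$. Together with (13), this proves $c_0>0$.

For $\delta^2\le r\le1/3$ we have $12r+\delta\le8\sqrt r$, so (13) is at least $\delta/48$. For $r\le\delta^2$ and $\delta\to0$, we have $\kappa(r)\log(1/r)=O(\delta\log(1/\delta))$, so (14) tends to $1/(3\sqrt2)$ uniformly in such $r$. This proves the second claim. ∎
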